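# Scoring functions need nearly linearly many bits to beat chance on some conditional preference networks of bounded in-degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A user's preferences can be learned from noisy comparisons either as a Conditional Preference Network (CP-net) or as a numerical score. Experiments have favored CP-nets, although every acyclic CP-net is consistent with some score. In this work, we prove a separation between the two approaches that holds for every form of scoring function. Accuracy is measured on swaps, the pairs of outcomes that differ in one variable. For every fixed $\delta\in(0,1/2)$ and all large $n$, there is an acyclic CP-net with $n$ binary variables and in-degree polynomial in $1/\delta$ on which every score with $n^{1-\delta}$ output bits has accuracy at most $1/2+\delta$. In contrast, $n$ bits always give accuracy 1. At any fixed positive noise level, real-valued scores that minimize the usual convex ranking losses order at most $1/2+2\delta$ of the swaps of this net correctly by more than a vanishingly small margin. The net itself can be recovered exactly from $O(n\log n)$ noisy swaps.

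**Keywords:** Preference learning; Conditional preference networks; Learning to rank; Noisy samples; Depth-robust graphs

## 1. Introduction

A preference learner must first decide how to represent what it learns. A CP-net [2] records which value of each variable is preferred, given the values of its parent variables. A learning to rank method assigns a number to each outcome and compares the numbers. The second approach is simpler and has mature training algorithms. It is therefore important to know what is lost by using it when the preferences are conditional.

Liu et al. [1] studied this question while developing a method that learns CP-nets from noisy samples by hypothesis testing. They measured a learned model by the fraction of swaps that it orders as the true net does. On simulated nets with five variables, their method was more accurate than RankNet [3], AdaRank [4] and Coordinate Ascent [5]. They attributed the difference to the limited ability of those methods to represent conditional preferences.

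This explanation leaves the main issue open. Every acyclic CP-net is consistent with a weighted sum that has one term for each preference table [8–10]. The observed gap might therefore disappear with a richer class of scoring functions. The weights in these sums can be exponentially large, but one might expect modest weights to suffice once a few errors are allowed.

We show that this expectation fails even when almost half of the swaps may be wrong. The obstacle is the number of values that the score takes, so enlarging the model does not remove it.

The paper makes three contributions. All concern complete acyclic CP-nets over binary variables and uniformly distributed swaps.

1. For fixed $\delta$ and large $n$, we find a net of in-degree $\delta^{-O(1)}$ on which no score with $n^{1-\delta}$ bits has accuracy above $1/2+\delta$. For random tables on the complete acyclic graph, scores with $n/(\log n)^{O(1)}$ bits have accuracy $1/2+o(1)$ (Theorem 2).
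2. We identify the responsible graph parameter. For a class of block networks with random tables, the best advantage over chance is governed by the largest set of blocks containing no long path (Theorems 1 and 3). The bounds in (1) are nearly optimal.
3. We show that noise imposes the same obstacle on real-valued scores trained with the usual convex losses, apart from margins of order $n2^{-n^{1-\delta}}$. Direct CP-net learning still succeeds (Theorems 4 and 5).

Section 2 reviews related work and Section 3 gives the definitions. Section 4 develops the method and proves the bounds on scores. Section 5 compares the two kinds of learner on noisy samples, and Section 6 concludes.

## 2. Related work

### 2.1. Approaches based on scores

RankNet [3], Ranking SVM [6] and RankBoost [7] minimize the logistic, hinge and exponential losses of score differences. Convex ranking losses are known to be inconsistent for some distributions [11,12], and random label noise can defeat convex boosting of linear classifiers [13]. Pukdee et al. [14] study when comparison data can be represented by a Bradley–Terry model. These results do not bound the accuracy of all scores on a compact CP-net.

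The compilations in [8–10] produce scores that agree with a CP-net on every swap. An exact score must increase along every sequence of improving swaps, and such sequences can be exponentially long. This gives no bound for approximate scores, because a long sequence can be broken by misordering a tiny fraction of all swaps.

### 2.2. Approaches based on CP-nets

Dimopoulos et al. [15] learn nets of bounded in-degree from noise-free transparent comparisons, which include swaps. Query learning is studied in [16,17]. The noise model and the accuracy measure used here come from [1].

### 2.3. Graphs with robust long paths

Erdős, Graham and Szemerédi [18], Schnitger [19] and Alwen et al. [20] constructed sparse acyclic graphs that keep long paths after many deletions. Such graphs are called depth-robust. Valiant [21] proved limits on this property. Our Lemma 5 is a variant of these constructions.

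The closest results to ours are those of Charikar et al. [22] and Guruswami et al. [23]. They give acyclic graphs on which every ordering with few levels is close to chance. Those graphs are designed for the purpose. In our problem the undirected graph must be the hypercube, and the direction of each edge may depend on only a bounded number of coordinates.

Two tools in our proof have earlier sources. Passing from numbers to the lengths of their common prefixes is the idea of the stepping-up lemma [24], and it is also used in private learning [25]. The cycles of length eight in Section 4.3 appear in Chung's work on subgraphs of the hypercube [26].

Our work differs from these studies in three ways. (1) It allows every function with a limited range, however it is computed or trained. (2) It rules out even weak approximation of a net of linear size. (3) It turns robust paths of length about $b$ in the dependency graph into a lower bound of $2^b$ on the number of score values.

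## 3. Background on CP-nets and scores

Let $\Omega=\{0,1\}^n$ be the outcome space. The outcome $x^i$ is obtained from $x$ by changing variable $i$, and the pair $\{x,x^i\}$ is a **swap**.

A **CP-net** $N$ consists of a dependency graph on the variables and a table for each variable. The table gives the preferred value of the variable for every assignment of its parents. All nets in this paper are complete and acyclic. We put $h_i(x)=1$ if $N$ prefers $x$ to $x^i$, and $h_i(x)=-1$ otherwise. A net has **random tables** if its table entries are independent fair bits.

**Definition 1.** A **score** is a function $s:\Omega\to\mathbb R$. It has **$b$ bits** if it takes at most $2^b$ values. Its **advantage** and **similarity** are

$$\operatorname{adv}(s)=\mathbb E_{x,i}\big[h_i(x)\operatorname{sgn}(s(x)-s(x^i))\big],\qquad \operatorname{sim}(s)=\frac{1+\operatorname{adv}(s)}2, \tag{1}$$

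where $x$ and $i$ are uniform.

This is the similarity $1-\mathit{diff}$ of [1], except that ties receive half credit. Only the output is restricted. For example, any model that returns a $b$-bit floating-point number is a $b$-bit score.

Only the order of the values matters in (1). For integer $b$, we may therefore regard the values as $b$-bit strings in lexicographic order. We write $\operatorname{lcp}(y,y')\in\{0,\dots,b\}$ for the length of the longest common prefix of two such strings.

**Definition 2.** For an acyclic digraph $H$, let $\alpha_d(H)$ be the largest fraction of its nodes that induce a subgraph with no directed path on more than $d$ nodes.

**Example 1.** Let variable $i$ prefer the value that makes $x_1+\dots+x_i$ even. Define a matrix $A$ by $A(x,x^i)=h_i(x)$, with all other entries zero. This is a skew-symmetric form of Huang's matrix [27]. The two paths across each square of the cube cancel, so $A^{\mathsf T}A=nI$.

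Let $P_w$ be the set of outcomes whose score begins with $w$. Grouping the swaps by the common prefix of their two scores gives

$$\operatorname{adv}(s)=\frac{2}{n2^n}\sum_{|w|<b}\mathbf 1_{P_{w1}}^{\mathsf T}A\mathbf 1_{P_{w0}}\le\frac{1}{\sqrt n\,2^n}\sum_{|w|<b}|P_w|=\frac b{\sqrt n}.$$

This net has exponentially large tables, and the bound is empty once $b\ge\sqrt n$. Removing these two limitations requires an argument that does not pay separately for each bit.

## 4. Bounding the accuracy of scores

The proof has three steps. We first replace the score of an outcome by one of a bounded number of candidates, computed from the scores of a few neighbors. If the dependency graph is depth-robust, this changes few comparisons. We then show that no choice among the candidates correlates with random tables. Finally, we construct a suitable graph.

### 4.1. Block networks

Let $H$ be an acyclic digraph on nodes $1,\dots,L$ with in-degree at most $D$, where $D\ge1$. Let $q\ge4$ be a power of two, and put $m=q-1$.

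**Definition 3.** The graph $H[m]$ has a linearly ordered block $V_\ell$ of $m$ variables for each node $\ell$ of $H$. The parents of a variable in $V_\ell$ are the earlier variables of $V_\ell$, together with all variables of $V_a$ for each parent $a$ of $\ell$.

This graph is acyclic and has in-degree less than $(D+1)m$. Until the end of Section 4.3, the dependency graph is any acyclic graph containing $H[m]$. It may have further variables and arcs. We write $\operatorname{adv}_\ell$ for the advantage (1) with $i$ uniform in $V_\ell$.

The Hamming code of length $m$ has $q$ cosets. The balls of radius one around the words of any coset partition $\{0,1\}^m$. Equivalently, every ball of radius one contains exactly one word of each coset.

For the analysis, choose a coset for each block, uniformly and independently. Let $\pi_a(x)$ be the outcome obtained by replacing block $a$ of $x$ with the nearest word in its coset. For fixed $x$, the outcomes $\pi_a(x)$ are independent. Each is uniform on the $q$ outcomes $x$ and $x^i$, $i\in V_a$.

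### 4.2. Compressing a score

Fix a $b$-bit score $s$ and a node $\ell$. We define a compressed score $s_\ell$. If $\ell$ has no parents, let $s_\ell$ be constant.

Otherwise, a **selector** is a triple $\sigma=(a,a',c)$, where $a,a'$ are parents of $\ell$ and $c\in\{-,0,+\}$. There are at most $3D^2$ selectors. Given $\sigma$ and $x$, put $y=s(\pi_a(x))$ and $y'=s(\pi_{a'}(x))$, and define an interval $I$ of strings:

- If $a=a'$, then $I$ contains all strings.
- If $a\ne a'$ and $y\ne y'$, then $I$ contains the strings that share their first $\operatorname{lcp}(y,y')+1$ bits with $y$.
- If $a\ne a'$ and $y=y'$, then $I=\{y\}$.

The **candidate** $R_\sigma(x)$ is $\min I$, $y$ or $\max I$ according as $c$ is $-$, $0$ or $+$. It depends on $s$ only through $y$ and $y'$.

To choose a selector at $x$, give each node $a$ of $H$ the label

$$\lambda_a(x)=\operatorname{lcp}\big(s(x),s(\pi_a(x))\big).$$

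Let $\Lambda_\ell(x)$ be the set of labels of the parents of $\ell$. Let $u$ be its largest element, attained at the parent $a$.

If $u=b$, choose $\sigma(x)=(a,a,0)$. The candidate then equals $s(x)$.

If $u<b$, let $v$ be the second largest element of $\Lambda_\ell(x)$, attained at $a'$. When there is no such element, put $v=-1$ and $a'=a$. Choose $\sigma(x)=(a,a',c)$, where $c$ is the sign of $s(x)-s(\pi_a(x))$. Because $u>v$, the interval $I$ consists of the strings that share their first $v+1$ bits with $s(x)$.

In both cases, set $s_\ell(x)=R_{\sigma(x)}(x)$.

Call a number $t$ **covered at $x$** if $t\in\Lambda_\ell(x)$, or if two distinct elements of $\Lambda_\ell(x)$ exceed $t$. If $\ell$ has no parents, no number is covered.

**Lemma 1.** *If $t=\operatorname{lcp}(s(x),s(x'))$ is covered at both $x$ and $x'$, then $s_\ell$ and $s$ compare $x$ and $x'$ in the same way.*

**Proof.** If $t=b$, then $u=b$ at both outcomes, and neither score changes.

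Otherwise, we may assume that $s(x)$ begins with $w1$ and $s(x')$ begins with $w0$, where $|w|=t$. We claim that $s_\ell(x)\ge w10\cdots0$. This is clear if $u=b$. If $u<b$, coverage implies that $t\le v$ or $t=u$.

When $t\le v$, compression preserves the first $t+1$ bits. When $t=u$, the string $s(\pi_a(x))$ begins with $w0$. Hence $c=+$ and $s_\ell(x)=\max I\ge s(x)$. This proves the claim. The symmetric argument gives $s_\ell(x')\le w01\cdots1$. □

**Lemma 2.** *For every net and every $b$-bit score $s$,*

$$\mathbb E_\ell\operatorname{adv}_\ell(s)\le \mathbb E_{\rm cosets}\,\mathbb E_\ell\operatorname{adv}_\ell(s_\ell)+22\,\alpha_{b+1}(H).$$

**Proof.** Write $\alpha=\alpha_{b+1}(H)$, and fix $x$ and the cosets. Call $\ell$ *exposed* if its own label $\lambda_\ell(x)$ is not covered by $\Lambda_\ell(x)$. An exposed node has no parent with the same label, and at most one larger label value occurs among its parents.

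Color the values $0,\dots,b$ red or blue, independently and uniformly. Keep an exposed node if its label is red and the larger parent label, when there is one, is blue. Each exposed node is kept with probability at least $1/4$.

Labels strictly increase along every arc between kept nodes. The kept nodes therefore contain no path on more than $b+1$ nodes, so there are at most $\alpha L$ of them. Hence at most $4\alpha L$ nodes are exposed.

Now choose $x$, $\ell$, $i\in V_\ell$ and the cosets at random. With probability $m/q\ge3/4$, the outcome $\pi_\ell(x)$ is a uniform neighbor of $x$ in block $\ell$, independently of the parents' cosets. Thus $\operatorname{lcp}(s(x),s(x^i))$ is uncovered at $x$ with probability at most $16\alpha/3$.

The same bound holds at $x^i$, because $(x^i,i)$ and $(x,i)$ have the same distribution. By Lemma 1, the comparison changes with probability at most $32\alpha/3$. Each change alters the term in (1) by at most 2. □

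### 4.3. Testing a compressed score on short cycles

The selector may depend on the tables in an arbitrary way. The following inequality eliminates it. We write $z^{ij}=(z^i)^j$, and all indices are independent and uniform in $V_\ell$.

**Lemma 3.** *Let $f,g:\Omega\to[-1,1]$ and $W:\Omega\times V_\ell\to[-1,1]$. Put $F_z(i,j)=W(z^{ij},i)W(z^{ij},j)$. Then*

$$\big|\mathbb E_{x,i}f(x)g(x^i)W(x,i)\big|^8\le \mathbb E_{z,i,i',j,j'}F_z(i,j)F_z(i',j)F_z(i,j')F_z(i',j'). \tag{2}$$

**Proof.** By Cauchy–Schwarz, the square of the expectation on the left is at most

$$\mathbb E_{x,i,j}W(x,i)W(x,j)g(x^i)g(x^j)=\mathbb E_z\,\mathbb E_{i,j}F_z(i,j)g(z^j)g(z^i),$$

where we substituted $x=z^{ij}$. Fix $z$ and apply Cauchy–Schwarz twice more, first in $i$ and then in $(j,j')$. This bounds the fourth power of the inner expectation by the average of the product in (2). Jensen's inequality in $z$ completes the proof. □

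**Lemma 4.** *Fix $\ell$, the cosets and $b$. For random tables,*

$$\mathbb E_N\max_s\operatorname{adv}_\ell(s_\ell)\le14D^5\Big(\frac{\ln q}{q}\Big)^{1/16},$$

*where the maximum is over all $b$-bit scores.*

The bound depends on neither $b$ nor $n$.

**Proof.** We may assume that $\ell$ has $d\ge1$ parents. The advantage of $s_\ell$ is a sum of at most $9D^4$ terms, one for each pair of selectors $(\sigma,\sigma')$. Each term is an expectation as on the left of (2). Here $f$ and $g$ are the indicators that the chosen selector is $\sigma$ and $\sigma'$, respectively, and

$$W(x,i)=h_i(x)\operatorname{sgn}\big(R_\sigma(x)-R_{\sigma'}(x^i)\big).$$

Fix $(\sigma,\sigma')$. Repeated indices contribute at most $6/m$ to the right side of (2). Fix distinct $i,i',j,j'$. The product in (2) is then $P(z)Q(z)$, where $P$ is a product of eight preference signs and $Q$ is a product of eight comparisons between candidates.

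Partition $\Omega$ into *boxes*. A box fixes all variables outside the $d$ parent blocks. In each parent block, it ranges over one ball around a word of the chosen coset. A box has $q^d$ outcomes. We study $P$ and $Q$ on one box.

*The signs $P(z)$ are independent and uniform.* By symmetry, suppose that $j$ is the last of the four variables in $V_\ell$. Its table enters $P(z)$ through $h_j(z^{ij})h_j(z^{i'j})$. These factors use different table entries, since $i$ and $i'$ are parents of $j$. Different outcomes of the box also use different entries, since they differ in a parent block. The claim follows by conditioning on all other tables.

*There are few possibilities for $Q$.* The value $Q(z)$ involves candidates at eight outcomes, each differing from $z$ by a fixed change inside $V_\ell$. As $z$ ranges over the box, each such outcome has $q^{d-1}$ images under each map $\pi_a$. So $Q$ on the box depends only on the scores at a fixed list of at most

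$$M=8dq^{d-1}$$

outcomes.

Form the binary prefix tree of these scores, keeping only branching nodes and leaves. It has at most $2M$ nodes. Assign the interval of all strings to the root. To any other node, assign the strings that begin with its parent's prefix followed by the next bit toward that node.

Every candidate is either a listed score or an endpoint of one of these intervals. The tree and the leaves of the listed outcomes determine which one it is. Indeed, when $y\ne y'$, the interval $I$ belongs to the child of their last common ancestor that lies toward $y$.

Thus $Q$ is determined by the tree, the leaf of each listed outcome, and the ranks of at most $5M$ strings, with ties allowed. As $s$ varies, the number of possible functions $Q$ is at most

$$(2M)^{2M}(2M)^M(5M)^{5M}\le(5M)^{8M}.$$

This family of functions does not depend on the tables.

For $J$ fixed vectors in $[-1,1]^r$, the expected largest normalized inner product with a uniform sign vector is at most $\sqrt{2\ln J/r}$. This is the standard consequence of Hoeffding's moment bound. Since $5M\le q^{3d}$, we obtain

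$$\mathbb E_N\max_s\mathbb E_{z\in\text{box}}P(z)Q(z)\le\sqrt{\frac{16M\ln(5M)}{q^d}}\le20D\sqrt{\frac{\ln q}q}.$$

Average over the boxes and indices, and use $6/m\le4\sqrt{\ln q/q}$. The expected maximum of the right side of (2) is at most $24D\sqrt{\ln q/q}$. Take eighth roots using Jensen's inequality, and sum over the selector pairs. The result follows because $9\cdot24^{1/8}<14$. □

### 4.4. Constructing the dependency graph

We need a graph for which $\alpha_d$ is small even when $d$ is large. We sample arcs at all length scales, in the manner of [18,19,22].

We use the net theorem [28]. For a probability measure and a family of sets of VC dimension at most $V$, some set of $O(V\gamma^{-1}\ln(2/\gamma))$ points meets every member of measure at least $\gamma$.

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Let $L=2^t$ and $\alpha,\varepsilon\in(0,1)$ satisfy $\varepsilon t\ge2\log_2(2/\alpha)$. Then some acyclic digraph $H$ on $L$ nodes has in-degree at most $C_0(\alpha\varepsilon)^{-5}$ and satisfies $\alpha_d(H)\le\alpha$ for all $d\le L^{1-\varepsilon}$.*

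**Proof.** Identify the nodes with $\{0,1\}^t$. To draw a random arc, choose $j\in\{1,\dots,t\}$ and $w\in\{0,1\}^{j-1}$ uniformly. Choose the tail uniformly among strings beginning with $w0$, and the head independently among strings beginning with $w1$. All such arcs go forward in lexicographic order.

Let $U$ contain at least $\alpha L/2$ nodes, and let $\lambda$ label them with at most $L^{1-\varepsilon}$ different integers. Let $B(U,\lambda)$ be the set of arcs inside $U$ with $\lambda(\text{tail})\ge\lambda(\text{head})$. We first bound its measure from below.

Let $n_w(c)$ count the nodes of $U$ with prefix $w$ and label $c$, and put

$$e_j=\frac1{|U|}\sum_{|w|=j-1}\sum_c\min\{n_{w0}(c),n_{w1}(c)\}.$$

If $X$ is uniform on $U$, its entropy given $\lambda(X)$ is at least $\varepsilon t-\log_2(2/\alpha)\ge\varepsilon t/2$. The binary entropy of a probability $e$ is at most $2\sqrt e$. By the chain rule and concavity, the same conditional entropy is at most $\sum_j2\sqrt{e_j}$. Hence the average of the $e_j$ is at least $\varepsilon^2/16$.

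Given $j$ and $w$, the label distributions of the tail and head, restricted to $U$, both dominate a common measure of mass

$$o_w=2^{j-t}\sum_c\min\{n_{w0}(c),n_{w1}(c)\}.$$

By symmetry, the arc lies in $B(U,\lambda)$ with conditional probability at least $o_w^2/2$. The mean of $o_w$ for fixed $j$ is $2|U|e_j/L\ge\alpha e_j$. Therefore $B(U,\lambda)$ has measure at least $\gamma=\alpha^2\varepsilon^4/512$.

Next we bound the VC dimension. Extend $\lambda$ to all nodes, and rank the nodes by label, breaking ties in favor of the lexicographically earlier node. On any $r$ arcs, the trace of $B(U,\lambda)$ is determined by $U$ and by the acyclic orientation that this ranking induces.

An acyclic orientation is determined by its out-degrees, because two orientations with equal out-degrees differ on a union of directed cycles. So there are at most $2^L(1+2r/L)^L$ traces. This is less than $2^r$ for $r=5L$, and the VC dimension is less than $5L$.

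The net theorem now gives $O(L\gamma^{-1}\ln(2/\gamma))$ arcs meeting every $B(U,\lambda)$. For a suitable $C_0$, at most $\alpha L/2$ nodes have in-degree above $C_0(\alpha\varepsilon)^{-5}$. Delete the arcs entering these nodes, and call the result $H$.

Suppose that a set of at least $\alpha L$ nodes has no path on more than $L^{1-\varepsilon}$ nodes. Remove the exceptional nodes to obtain $U$. Label each node of $U$ by the number of nodes on a longest path in $U$ ending there. Labels strictly increase along the arcs inside $U$. But $B(U,\lambda)$ contains an arc of $H$, which is a contradiction. □

### 4.5. Properties of the networks

We first state the general bound.

**Theorem 1.** *Let $H$, $L$, $D$, $q$ and $m$ be as in Section 4.1. Let $N$ have random tables on an acyclic graph with $n$ variables that contains $H[m]$. For every integer $b\ge1$,*

$$\mathbb E_N\max_{s\text{ with }b\text{ bits}}\operatorname{adv}(s)\le22\,\alpha_{b+1}(H)+14D^5\Big(\frac{\ln q}q\Big)^{1/16}+\frac{n-mL}n. \tag{3}$$

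**Proof.** Variables outside the blocks contribute at most the last term. For the others, apply Lemma 2. Move the maximum over $s$ inside the averages over $\ell$ and the cosets, and apply Lemma 4. □

The main result follows by choosing $H$ to be depth-robust.

**Theorem 2.** *There is an absolute constant $C$ such that the following statements hold.*

*(a) For every $\delta\in(0,1/2)$ and every sufficiently large $n$, there is a complete acyclic CP-net on $n$ binary variables, with in-degree at most $\delta^{-C}$, on which every score taking at most $2^{n^{1-\delta}}$ values satisfies*

$$\operatorname{sim}(s)\le\tfrac12+\delta.$$

*(b) Let each of $n$ binary variables have all earlier variables as parents, and let the tables be random. For sufficiently large $n$, the expected best similarity of a score with $n/(\log_2n)^C$ bits is at most $1/2+1/\log_2n$.*

**Proof.** Given $\delta,\varepsilon\in(0,1/2)$, put $\alpha=\delta/44$ and $D=\lceil C_0(\alpha\varepsilon)^{-5}\rceil$. Let $q\ge4$ be the least power of two that makes the middle term of (3) at most $\delta/2$. Then $(D+1)m\le(\delta\varepsilon)^{-O(1)}$.

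Let $L_0=2^t$ be the largest power of two with $mL_0\le\delta n$, so that $L_0>\delta n/(2m)$. Suppose that

$$\varepsilon t\ge2\log_2(2/\alpha). \tag{4}$$

Let $H$ consist of $\lfloor n/(mL_0)\rfloor$ disjoint copies of the graph in Lemma 5. Taking disjoint copies does not change $\alpha_d$, and fewer than $\delta n$ variables lie outside the blocks. Whenever $b+1\le L_0^{1-\varepsilon}$, Theorem 1 bounds the expected best advantage by $\delta/2+\delta/2+\delta$. The expected best similarity is then at most $1/2+\delta$.

For (a), take $\varepsilon=\delta/2$, and use $H[m]$ together with isolated variables. Now $m$ depends only on $\delta$. For large $n$, condition (4) holds and $L_0^{1-\varepsilon}\ge\lceil n^{1-\delta}\rceil+1$. For some choice of tables, the best similarity is at most its expectation.

For (b), take $\delta=1/\log_2n$ and $\varepsilon=4\log_2(2/\alpha)/\log_2n$. Then $m\le(\log n)^{O(1)}$. For large $n$ we have $t\ge\frac12\log_2n$, which gives (4). Moreover, $L_0^\varepsilon\le n^\varepsilon=(2/\alpha)^4$, so $L_0^{1-\varepsilon}\ge n/(\log n)^{O(1)}$. The complete acyclic graph contains $H[m]$, with the blocks placed in topological order. □

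The next theorem shows that these bounds leave little room. It combines the usual lexicographic score with Valiant's depth reduction [21].

**Theorem 3.** *Let $N$ be any complete acyclic CP-net on $n\ge2$ binary variables.*

*(a) Some score with $n$ bits has similarity 1.*

*(b) If the in-degree is at most $k$, where $k\ge1$, and $\delta\in(0,1/2)$, then some score with $O(n^{1-2\delta/k}\log n)$ bits has similarity at least $1-\delta$.*

*(c) If the dependency graph is $H[m]$, then for each integer $d\ge1$ some score with $O(dm\log n)$ bits has advantage at least $\alpha_d(H)$.*

**Proof.** Let $U$ be a set of variables containing no path on more than $d$ variables. Split it into layers $U_1,\dots,U_d$ so that arcs inside $U$ go to later layers. Let $g_r(x)$ count the variables of $U_r$ that have their preferred value in $x$. Let $g_0(x)$ count the ones outside $U$. Order the outcomes lexicographically by $(\pm g_0,g_1,\dots,g_d)$.

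An improving swap in $U_r$ increases $g_r$ by one and leaves the earlier entries unchanged. So all swaps in $U$ are ordered correctly. One of the two signs orders at least half of the other swaps correctly. The advantage is therefore at least $|U|/n$. The number of values is at most

$$(n-|U|+1)\prod_r(|U_r|+1)\le\min\{2^n,(n+1)^{d+1}\}.$$

For (a), let $U$ contain all variables. For (c), let $U$ be the union of the blocks in a set attaining $\alpha_d(H)$. Its paths have at most $dm$ variables.

For (b), number the variables in topological order using $t=\lceil\log_2n\rceil$ bits. Classify each arc by the first bit in which its endpoints differ. The $r=\lfloor2\delta t/k\rfloor$ smallest classes contain at most $2\delta n$ arcs in total. Remove their heads to obtain $U$.

Along any path in $U$, the numbers still strictly increase after these $r$ bit positions are erased. Hence the path has at most $2^{t-r}\le4n^{1-2\delta/k}$ variables. □

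Thus, at fixed in-degree, the exponent in Theorem 2(a) cannot reach 1. Theorem 2(b) is optimal up to a polylogarithmic factor. For $H[m]$ with large blocks and random tables, Theorems 1 and 3(c) show that $\alpha_d(H)$ determines the best advantage up to a constant factor and a small additive term, with a factor $O(m\log n)$ between the numbers of bits.

## 5. Comparison of learning methods on noisy samples

We now use the noise model of [1] with uniformly random swaps. Each observed preference is reversed independently with probability $p<1/2$. The comparison in this section is theoretical.

### 5.1. Learning to rank methods

Here the score may take arbitrary real values. Its **margin** on a swap is $\mu=h_i(x)(s(x)-s(x^i))$. For a loss function $\varphi$, its expected loss on noisy samples is

$$\mathcal L_p(s)=\mathbb E_{x,i}\big[(1-p)\varphi(\mu)+p\,\varphi(-\mu)\big].$$

We assume that $\varphi\ge0$, that $\varphi(0)>0$, and that $\varphi(-t)\ge t$ for $t\ge0$. These conditions hold for the logistic, hinge, exponential and squared losses. A constant score has loss $\varphi(0)$. Hence every minimizer over a class containing a constant score has loss at most $\varphi(0)$.

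**Theorem 4.** *Let $N$ be a net from Theorem 2(a), with $n$ sufficiently large, and let $0<p<1/2$. Every real-valued score with $\mathcal L_p(s)\le\varphi(0)$ has margin at least*

$$\tau=\frac{4n\varphi(0)}{\delta p}\,2^{-n^{1-\delta}}$$

*on at most a fraction $1/2+2\delta$ of the swaps.*

**Proof.** The assumptions give $\mathcal L_p(s)\ge p\,\mathbb E|\mu|$. Thus $\mathbb E|\mu|\le K$, where $K=\varphi(0)/p$.

Let $x,x'$ be independent uniform outcomes. Changing $x$ into $x'$ one coordinate at a time shows that $\mathbb E|s(x)-s(x')|\le nK/2$. So some number $s_0$ satisfies $\mathbb E|s(x)-s_0|\le nK/2$.

Clip $s$ to the interval $[s_0-nK/\delta,\ s_0+nK/\delta]$. By Markov's inequality, this affects at most a fraction $\delta/2$ of the outcomes, and hence at most a fraction $\delta$ of the swaps. Then round down to a multiple of $\tau$. The new score takes at most $2nK/(\delta\tau)+2\le2^{n^{1-\delta}}$ values.

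It correctly orders every swap that had margin at least $\tau$ and was unaffected by clipping. By Theorem 2(a), these swaps form a fraction at most $1/2+\delta$. □

The noise is essential. When $p=0$, multiplying the exact score of Theorem 3(a) by a large constant makes all margins large. It also drives the logistic, hinge and exponential losses to zero. Theorem 4 does not exclude correct comparisons with margins below $\tau$.

### 5.2. Direct learning of the CP-net

For each variable, try all sets of at most $k$ parents. Fill the table by majority vote, and keep the table that agrees with the most samples. This procedure does not use $p$. Its analysis is standard and is included to complete the comparison.

**Theorem 5.** *Let $N$ have in-degree at most $k$. With probability at least $1-1/n$, the procedure recovers the direction of every swap from*

$$T\ge\frac{2\cdot4^k\,n\,(2^k+(k+2)\ln n)}{(1-2p)^2}$$

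*uniform noisy swaps. For fixed $k$, it runs in time polynomial in $n$ and $T$.*

**Proof.** A wrong table and the true table together depend on at most $2k$ variables. So they disagree on a random sample with probability $\rho\ge4^{-k}/n$. By the Chernoff bound, the probability that the wrong table fits at least as well is at most

$$\Big(1-\rho+2\rho\sqrt{p(1-p)}\Big)^T\le\exp\big(-T\rho(1-2p)^2/2\big).$$

There are at most $n^{k+1}2^{2^k}$ candidate functions over all variables. A union bound completes the proof. □

For fixed $\delta$ and $p$, the net of Theorem 2(a) is therefore recovered exactly from $O(n\log n)$ noisy swaps. No amount of data brings a score with $n^{1-\delta}$ bits above similarity $1/2+\delta$ on the same net.

## 6. Conclusion

We have proved that a CP-net of bounded in-degree can be easy to learn from noisy swaps while every score of moderately limited precision stays close to chance. The cause is the presence of long dependency paths in every large set of variables. Exact scores exist, but they need nearly linearly many bits, and the usual convex losses do not preserve usable margins in the presence of noise. This gives a rigorous worst-case form of the explanation proposed by Liu et al. [1].

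The result is asymptotic. The exponent $C$ in our proof is large, and the theorems do not explain experiments with five variables. Two questions remain for further research. One is to find the best accuracy of limited-precision scores at small in-degrees, such as two or three. The other is to decide whether the polylogarithmic factor in Theorem 2(b) can be removed when the advantage is a fixed constant.
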